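# Asymptotic Normality of Local Lyapunov Exponent Estimators: A Short and Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

The local Lyapunov exponents of a nonlinear autoregression can be estimated from local quadratic fits. Z.-Q. Lu stated that these estimators are jointly asymptotically normal, with explicit bias and covariance, when the series is stationary and short-range dependent, the autoregression function is locally smooth, and the Jacobian product has simple positive singular values.

This paper gives a short, self-contained proof that includes the normality of the derivative estimators. It rests on a variance bound, a telescoping sum of characteristic functions and an exact identity for singular values. The original statement needs three corrections, each of which is justified here. The bandwidth must satisfy $nh^{p+2}\to\infty$, one kernel constant in the bias must be changed, and kernels of unbounded support require a global condition on the model.

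KEY WORDS: Local Lyapunov exponents; Local quadratic fitting; Martingale differences; Singular values; Nonlinear autoregression.

## 1 Introduction

Local Lyapunov exponents (LLEs) measure how fast a small error in the state of a system grows over a fixed number of steps. Confidence intervals for them require the sampling distribution of their estimators. For local quadratic fitting, this is the subject of Theorem 4 of Lu (n.d.), the main result of that paper. We call it Lu's theorem. Related work on LLEs includes Lu and Smith (1997) and Bailey, Ellner and Nychka (1997). Whang and Linton (1999) treat the global exponent.

Lu's proof, the only one known to us, starts from a central limit theorem for local quadratic estimators, whose details are left to two other papers (Lu 1996, 1999). The limit law is then transferred three times: to the Jacobian product, to its singular values, and to their logarithms.

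We simplify both parts. In the statistical part, one variance bound controls the design matrix, the Taylor remainder and the conditional variance of the noise. One truncation makes the weights uniformly small and the smoothing windows disjoint, so that normality and independence can be read from the characteristic function. In the matrix part, an exact identity compares the exponents at *two* nearby arguments. It gives both the bias and the covariance, whatever the relative sizes of bias and noise, and no limit law for matrices or singular values is needed. The only limit theorems quoted in the proof are dominated convergence and those of Lévy and Slutsky.

The individual devices are classical. The martingale setting is Lu's. The use of normal equations and kernel symmetry is standard in local fitting (Ruppert and Wand 1994; see Masry and Fan 1997 for mixing processes). The exponential in Lemma 2 comes from proofs of the martingale central limit theorem (Brown 1971). Identity (2.7) is a singular value form of the integral Hellmann–Feynman formula (Parr 1964), and its limit is the familiar derivative of a simple singular value (Stewart and Sun 1990). Our contribution is the short complete argument, together with the corrections to the statement.

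Subsection 1.1 fixes notation and Section 2 contains the whole proof. Section 3, which the proof does not use, compares the result with the original statement. Section 4 concludes.

### 1.1 Local Lyapunov exponents

Consider the model

$$Y_t=m(X_t)+\sigma\varepsilon_t,\qquad X_t=(Y_{t-1},\dots,Y_{t-p})^T,\qquad t=1,\dots,n,\tag{1.1}$$

with $\sigma>0$. Let $e_1,\dots,e_p$ be the standard basis of $\Re^p$. For $a\in\Re^p$, let $A(a)$ be the matrix with rows $a^T,e_1^T,\dots,e_{p-1}^T$. The state space map has Jacobian $J(x)=A(D_m(x))$, where $D_m$ is the gradient of $m$.

Fix distinct points $x_0,\dots,x_{L-1}\in\Re^p$. In Lu's notation,

$$J^k=J(x_{k-1})\cdots J(x_0),\qquad J^L_{k+2}=J(x_{L-1})\cdots J(x_{k+1}),$$

where empty products equal $I_p$. Let $\delta_1\ge\dots\ge\delta_p$ be the singular values of $J^L$, with left and right unit singular vectors $U_i$ and $V_i$, so that $J^LV_i=\delta_iU_i$. The $L$-step LLEs are $\lambda_i=L^{-1}\log\delta_i$, and we write $\lambda=(\lambda_1,\dots,\lambda_p)^T$.

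## 2 Estimation of local Lyapunov exponents

### 2.1 LLE estimators

Let $K$ be a kernel and $h=h_n$ a nonrandom bandwidth. Let $q(u)$ be the vector of all monomials of degree at most two in $u\in\Re^p$, and let $\Pi$ select the linear ones, so that $\Pi q(u)=u$. At a point $x$, put $u_t=(X_t-x)/h$ and let $\hat\theta$ minimize

$$\sum_{t=1}^nK(u_t)\{Y_t-\theta^Tq(u_t)\}^2.$$

The local quadratic derivative estimator is $\hat D_m(x)=\Pi\hat\theta/h$. Using $\hat D_m(x_k)$ in place of $D_m(x_k)$ in Subsection 1.1 gives $\hat\lambda$. Where these estimators are not well defined, they may be given any value.

Write

$$\mu_\ell=\int u_1^\ell K,\qquad \gamma_\ell=\int u_1^\ell K^2,\qquad \mu_{2,2}=\int u_1^2u_2^2K\quad(p\ge2),$$

where the subscripts on $u$ denote coordinates. Let $b(x)$ be the vector with entries

$$b_j(x)=\mu_4\,\partial_j^3m(x)+3\mu_{2,2}\sum_{l\ne j}\partial_l^2\partial_jm(x).\tag{2.1}$$

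We make the following assumptions.

**(A)** For some filtration $\{\mathcal F_t\}$, $X_t$ is $\mathcal F_{t-1}$-measurable, $\varepsilon_t$ is $\mathcal F_t$-measurable, $\mathrm E(\varepsilon_t\mid\mathcal F_{t-1})=0$ and $\mathrm E(\varepsilon_t^2\mid\mathcal F_{t-1})=1$.

**(B)** For some $\eta>0$, the variables $\kappa_t=\mathrm E(|\varepsilon_t|^{2+\eta}\mid\mathcal F_{t-1})$ satisfy $\sup_t\kappa_t<\infty$ almost surely. By Jensen's inequality we may take $\eta\le1$, and $\kappa_t\ge1$.

**(C)** The sequence $\{X_t\}$ is strictly stationary with density $f$. For some $j_0\ge1$, the pairs $(X_1,X_{j+1})$, $j\ge j_0$, have densities $f_j$ with
$$\sup_{y,z}\sum_{j\ge j_0}|f_j(y,z)-f(y)f(z)|<\infty.$$

**(D)** $K$ is a spherically symmetric probability density with $\mu_{12}<\infty$. The constants $\gamma_0$ and $\gamma_{10}$ are finite, which is automatic if $K$ is bounded.

**(E)** Near each $x_k$, $m$ is $C^3$ and $f$ is continuous and positive.

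**(F)** If $K$ has unbounded support, then $f$ is bounded and $|m(y)|\le C(1+\|y\|)^3$.

Throughout this section (A)–(F) hold, $h\to0$ and $N=nh^p\to\infty$. We put $c_n=(nh^{p+2})^{1/2}$. The letter $C$ denotes constants independent of $n$, and terms written $o(\cdot)$ are nonrandom.

### 2.2 Derivative estimation

This subsection does not use the fact that $X_t$ consists of lagged responses. Let $x$ be one of the $x_k$, and write

$$m(x+hu)=\theta_h^Tq(u)+h^3r_h(u),\tag{2.2}$$

where the first term is the second-order Taylor polynomial. Then $\Pi\theta_h=hD_m(x)$ and $r_h(u)\to r(u)=\frac16(u^T\nabla)^3m(x)$. For small $h$,

$$f(x+hu)\le C\quad\text{and}\quad|r_h(u)|\le C\|u\|^3\qquad\text{whenever }K(u)>0.\tag{2.3}$$

Indeed, (E) gives these bounds when $hu$ lies in a fixed small ball, which suffices if $K$ has bounded support. Otherwise (F) gives them outside that ball. By (D), the function $H(u)=K(u)(1+\|u\|)^5$ is integrable and square integrable.

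**Lemma 1** *If $g_h\to g$ pointwise and $|g_h|\le CH$, then $\bar g_n=N^{-1}\sum_tg_h(u_t)$ satisfies*

$$\mathrm E\bar g_n\to f(x)\int g,\qquad \bar g_n-\mathrm E\bar g_n=O_p(N^{-1/2}).$$

PROOF. The mean is $\int g_h(u)f(x+hu)\,du$, and dominated convergence applies by (2.3). Bound the covariances at lags below $j_0$ by $\mathrm Eg_h(u_t)^2$, and the sum of the others by (C). This gives

$$\mathrm{Var}\sum_tg_h(u_t)\le Cn\Big\{j_0h^p\int H^2+h^{2p}\Big(\int H\Big)^2\Big\}=O(N).$$

Chebyshev's inequality finishes the proof. □

We next treat the noise at all $L$ points together. Put $u_{tk}=(X_t-x_k)/h$.

**Lemma 2** *The vectors $M_{nk}=N^{-1/2}\sum_tK(u_{tk})q(u_{tk})\varepsilon_t$, $0\le k<L$, converge jointly in distribution to independent centered normal vectors with covariances $f(x_k)\int K^2qq^T$.*

PROOF. A linear combination $\sum_k\tau_k^TM_{nk}$ equals $\sum_tw_t\varepsilon_t$, where

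$$w_t=N^{-1/2}\sum_kg_k(u_{tk}),\qquad g_k=K\,\tau_k^Tq.$$

By Lévy's continuity theorem it suffices to prove

$$\mathrm E\exp\Big(\mathrm i\sum_tw_t\varepsilon_t\Big)\to e^{-v/2},\qquad v=\sum_kf(x_k)\int g_k^2.\tag{2.4}$$

Set each $g_k$ equal to zero outside $B=\{u:\|u\|\le R,\ K(u)\le R\}$. By (A) and (2.3), the resulting change in $\sum_tw_t\varepsilon_t$ has mean square at most $C\sum_k\int_{B^c}g_k^2$, with $C$ independent of $n$ and $R$. The change in $v$ has the same bound, which tends to zero as $R\to\infty$. So we need only prove (2.4) for the truncated functions, with $R$ fixed.

Now $|w_t|\le CN^{-1/2}$. For small $h$, at most one term of $w_t$ is nonzero, because the $x_k$ are distinct. Since $g_k^2\le CH$, Lemma 1 gives $\sum_tw_t^2\to v$ in probability.

Replace $w_t$ by zero whenever $w_1^2+\dots+w_t^2>v+1$ or $\kappa_t>N^{\eta/4}$. With probability tending to one, no weight is changed. The new $w_t$ is still $\mathcal F_{t-1}$-measurable, and now $\sum_tw_t^2\le v+1$ always. Hence

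$$\Phi_t=\exp\sum_{s\le t}(\mathrm iw_s\varepsilon_s+w_s^2/2),\qquad\Phi_0=1,$$

is bounded uniformly in $t$ and $n$. Using (A) and the inequality $|e^{\mathrm iy}-1-\mathrm iy+y^2/2|\le|y|^{2+\eta}$, we obtain

$$
\begin{aligned}
|\mathrm E(\Phi_t-\Phi_{t-1}\mid\mathcal F_{t-1})|
&\le C\,|e^{w_t^2/2}(1-w_t^2/2)-1|+C\kappa_t|w_t|^{2+\eta}\\
&\le C\kappa_t|w_t|^{2+\eta}\le CN^{-\eta/4}w_t^2 .
\end{aligned}
$$

Summing over $t$ and taking expectations gives $\mathrm E\Phi_n\to1$. Since $\sum_tw_t^2$ is bounded and tends to $v$ in probability, (2.4) follows. □

**Lemma 3** *For $0\le k<L$,*

$$\hat D_m(x_k)=D_m(x_k)+\frac{h^2}{6\mu_2}b(x_k)+o(h^2)+c_n^{-1}Z_{nk},\tag{2.5}$$

*where the $Z_{nk}$ converge jointly in distribution to independent centered normal vectors with covariances $\sigma^2\gamma_2\{\mu_2^2f(x_k)\}^{-1}I_p$.*

PROOF. Take $x=x_k$. By (2.2), the normal equations are

$$S_n(\hat\theta-\theta_h)=h^3R_n+\sigma N^{-1/2}M_{nk},$$

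where $S_n=N^{-1}\sum_t(Kqq^T)(u_t)$ and $R_n=N^{-1}\sum_t(Kqr_h)(u_t)$. Lemma 1 applies to every entry of $S_n$ and $R_n$.

The matrix $S=\int Kqq^T$ is positive definite, since a nonzero polynomial vanishes only on a null set. Matrix inversion is Lipschitz near $f(x)S$, so

$$S_n^{-1}\xrightarrow{p}\{f(x)S\}^{-1},\qquad S_n^{-1}R_n=S^{-1}\int Kqr+o(1)+O_p(N^{-1/2}).$$

A moment of $K$ or $K^2$ vanishes if any coordinate appears to an odd power. Therefore $\Pi S=\mu_2\Pi$, that is, $\Pi S^{-1}=\Pi/\mu_2$. For the same reason $\int Kur=b(x)/6$ and $\int K^2uu^T=\gamma_2I_p$.

Multiplying the normal equations by $h^{-1}\Pi S_n^{-1}$ now gives (2.5) with

$$Z_{nk}=\sigma\Pi S_n^{-1}M_{nk}+O_p(h^3)=\frac{\sigma}{\mu_2f(x_k)}\Pi M_{nk}+o_p(1).$$

Lemma 2 and Slutsky's theorem complete the proof. □

### 2.3 Singular values of the Jacobian product

For $a=(a_0,\dots,a_{L-1})\in(\Re^p)^L$, put $P(a)=A(a_{L-1})\cdots A(a_0)$. Let $\Lambda_i(a)$ be $L^{-1}$ times the logarithm of the $i$th singular value of $P(a)$. Then $\lambda=\Lambda(a^*)$ and $\hat\lambda=\Lambda(\hat a)$, where $a_k^*=D_m(x_k)$ and $\hat a_k=\hat D_m(x_k)$. The next lemma is deterministic.

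**Lemma 4** *Suppose that $\delta_1>\dots>\delta_p>0$. As $a$ and $a'$ both tend to $a^*$,*

$$\Lambda_i(a')-\Lambda_i(a)=\sum_{k=0}^{L-1}G_{ik}^T(a_k'-a_k)+o(\|a'-a\|),\qquad G_{ik}=\frac{U_i^TJ_{k+2}^Le_1}{L\delta_i}\,J^kV_i.\tag{2.6}$$

PROOF. Let $\delta,U,V$ be the $i$th singular value and vectors of $P=P(a)$, so that $PV=\delta U$ and $P^TU=\delta V$. Define $\delta',U',V'$ likewise for $P'=P(a')$. These four relations give

$$(\delta'-\delta)(U^TU'+V^TV')=U'^T(P'-P)V+U^T(P'-P)V'.\tag{2.7}$$

Changing one factor of the product at a time gives

$$P'-P=\sum_kA(a'_{L-1})\cdots A(a'_{k+1})\,e_1(a_k'-a_k)^T\,A(a_{k-1})\cdots A(a_0).\tag{2.8}$$

The orthogonal group is compact, and any limit of singular value decompositions of $P$ is a singular value decomposition of $J^L$. Since $\delta_i$ is simple and positive, $(\delta,U,V)\to(\delta_i,U_i,V_i)$ once the common sign of $U$ and $V$ is suitably chosen. The same holds for $(\delta',U',V')$. Inserting (2.8) in (2.7) therefore yields

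$$\delta'-\delta=\sum_k(U_i^TJ_{k+2}^Le_1)\,(a_k'-a_k)^TJ^kV_i+o(\|a'-a\|).$$

Finally, $\log\delta'-\log\delta=(\delta'-\delta)\{\delta_i^{-1}+o(1)\}$ by the mean value theorem. □

### 2.4 Asymptotic theory for the LLE estimators

The main theorem follows by applying Lemma 4 once to the bias and once to the noise.

**Theorem 1** *Assume model (1.1), conditions (A)–(F), and $\delta_1>\dots>\delta_p>0$. If $h\to0$ and $nh^{p+2}\to\infty$, then*

$$(nh^{p+2})^{1/2}\{\hat\lambda-\lambda-h^2\beta-o(h^2)\}\xrightarrow{d}N(0,\Sigma^L),\tag{2.9}$$

*where the term $o(h^2)$ is nonrandom and, for $1\le i,j\le p$,*

$$\beta_i=\frac1{6\mu_2L\delta_i}\sum_{k=0}^{L-1}\{U_i^TJ_{k+2}^Le_1\}\{b^T(x_k)J^kV_i\},$$

$$\Sigma_{ij}^L=\frac{\sigma^2\gamma_2}{L^2\mu_2^2\delta_i\delta_j}\sum_{k=0}^{L-1}\frac{\{U_i^TJ_{k+2}^Le_1\}\{U_j^TJ_{k+2}^Le_1\}\{V_i^T(J^k)^TJ^kV_j\}}{f(x_k)}.$$

PROOF. Write (2.5) as $\hat a=\bar a_n+c_n^{-1}Z_n$, with $\bar a_n$ nonrandom. Then $\bar a_n\to a^*$, and $\hat a\to a^*$ in probability because $c_n\to\infty$. Lemma 4, applied to the pairs $(a^*,\bar a_n)$ and $(\bar a_n,\hat a)$, gives

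$$\Lambda_i(\bar a_n)-\lambda_i=\frac{h^2}{6\mu_2}\sum_kG_{ik}^Tb(x_k)+o(h^2),$$

$$c_n\{\hat\lambda_i-\Lambda_i(\bar a_n)\}=\sum_kG_{ik}^TZ_{nk}+o_p(1).$$

The first expression is $h^2\beta_i+o(h^2)$. By Lemma 3, the second converges, jointly in $i$, to a centered normal vector with covariances $\sigma^2\gamma_2\mu_2^{-2}\sum_kG_{ik}^TG_{jk}/f(x_k)=\Sigma_{ij}^L$. □

## 3 Comparison with the original statement

Like Lu's theorem, Theorem 1 covers all $p$ and $L$ and all the exponents jointly, and it lets $h$ tend to zero arbitrarily slowly. Conditions (A), (B) and (D) are Lu's. In (D) we have only spelled out two tacit conventions: the kernel is a density, and the constants $\gamma_\ell$, which Lu introduces for every $\ell$, are finite where we need them.

Two hypotheses are weaker than in the original. Condition (E) asks for $C^3$ rather than $C^4$. Condition (C) allows any $j_0$, whereas Lu takes $j_0=1$. This matters when $p\ge2$, because for $j<p$ the vectors $X_1$ and $X_{j+1}$ share a coordinate and have no joint density.

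The three remaining differences are corrections. To discuss them, assume $\delta_1>\dots>\delta_p>0$. Since $|\det A(a_k)|=|e_p^Ta_k|$, the numbers $d_k=\partial_pm(x_k)$ are nonzero, and

$$L\sum_i\Lambda_i(a)=\sum_k\log|e_p^Ta_k|,\qquad L\sum_iG_{ik}=e_p/d_k.\tag{3.1}$$

The second identity is the derivative of the first at $a^*$.

### 3.1 The bandwidth

Lu's statement asks only that $h\to0$ and $nh^p\to\infty$. Among these bandwidths, Theorem 1 covers all for which the conclusion is true.

**Proposition 1** *Assume (A)–(F), $\delta_1>\dots>\delta_p>0$, $h\to0$ and $nh^p\to\infty$. If $nh^{p+2}\not\to\infty$, then (2.9) fails for every constant vector $\beta$.*

PROOF. Pass to a subsequence on which $c_n\to c<\infty$, so that $c_nh^2\to0$. By (3.1), the conclusion (2.9) would give $T_n=c_nL\sum_i(\hat\lambda_i-\lambda_i)$ a normal limit with positive variance. However, (3.1) and Lemma 3 give

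$$T_n=c_n\sum_k\log|1+\xi_{nk}/c_n|,$$

where the $\xi_{nk}$ converge jointly to independent nondegenerate normal variables $\xi_k$. If $c=0$, then $T_n\to0$ in probability. If $c>0$, the limit is $T=c\sum_k\log|1+\xi_k/c|$. This is not normal, since $\mathrm Ee^{-T/c}=\prod_k\mathrm E|1+\xi_k/c|^{-1}=\infty$. □

### 3.2 The bias constant

Lu's formula (2.8) has $\mu_2^2$ where our (2.1) has $\mu_{2,2}$. The two formulas agree when $p=1$ or $K$ is Gaussian, but not for all spherical kernels. For example, the uniform density on the unit disc has $\mu_2^2=1/16$ and $\mu_{2,2}=1/24$.

The discrepancy carries over to the exponents. For $p=2$ and $L=1$, (3.1) shows that the two values of $\beta_1+\beta_2$ differ by

$$\frac{(\mu_2^2-\mu_{2,2})\,\partial_1^2\partial_2m(x_0)}{2\mu_2d_0}.$$

If this is nonzero and $nh^{p+6}\not\to0$, the original centering is incompatible with Theorem 1.

### 3.3 Kernels of unbounded support

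Condition (F) is empty for compactly supported kernels, which include all those in Lu's applications. For other kernels, distant observations enter the fit, and local smoothness of $m$ is not enough.

**Example 1.** Take $p=L=\sigma=1$, $x_0=0$ and $h=n^{-1/7}$. Let $K$ be the standard normal density $\phi$, and let the noise be i.i.d. standard normal. Put

$$m(y)=\sin y+s(y),\qquad s(y)=\mathrm{sign}(y)\,e^{1/(|y|-1)}\,1_{\{1<|y|<2\}}.$$

From any state, the chain enters $\{|m|\le1\}$ in one step with probability at least $1-2\phi(0)>0$. Its two-step transition laws therefore dominate a common nonzero measure. By Doeblin's theorem, such a chain has a unique stationary law and approaches it geometrically fast in total variation, uniformly in the starting point. The transition density $\phi(z-m(y))$ is bounded, so one more step gives uniform geometric convergence of the densities. Thus (C) holds with $j_0=1$. The density $f$ is bounded, continuous and positive, and it is even because $m$ is odd. All of Lu's hypotheses hold, and $nh^3\to\infty$.

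The estimator $\hat D_m(0)$ is linear in the responses. By Lemma 3, the part due to $\sin X_t+\varepsilon_t$ tends to 1. The rest is

$$(Nh)^{-1}\sum_t\phi(u_t)(\alpha_0+\alpha_1u_t+\alpha_2u_t^2)\,s(X_t),\qquad(\alpha_0,\alpha_1,\alpha_2)=\Pi S_n^{-1}.\tag{3.2}$$

Since $f$ is even, Lemma 1 gives $\alpha_0,\alpha_2=O_p(N^{-1/2})=O_p(h^3)$, while $\alpha_1\to1/f(0)$ in probability. With probability tending to one, the quadratic in (3.2) therefore has the sign of $u$ and modulus at least 1 throughout $1/h<|u|<2/h$. Every term of (3.2) is then nonnegative.

Lemma 1 does not involve $m$, so it also applies at $x=1$ with bandwidth $n^{-1/2}$ and $g=1_{(0,1)}$. It shows that, with probability tending to one, some $X_t$ lies in $(1,1+n^{-1/2})$. That observation contributes at least

$$(2\pi)^{-1/2}n^{-5/7}\exp(n^{1/2}-2n^{2/7})$$

to (3.2). Hence $\hat\lambda_1\to\infty$ in probability, although $\lambda_1=0$. □

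So the bound on $m$ in (F) cannot simply be omitted. The bound on $f$ is no additional restriction in Lu's model, where the noise is i.i.d. and independent of the past and (C) includes the lag $p$.

To see this, note that the existence of $f_p$ forces $\sigma\varepsilon_t$ to have a density $\psi$. Given $X_1=y$, the density of $X_{p+1}$ at $z$ is $\psi(\zeta_1)\rho$, where $\zeta_1,\dots,\zeta_p$ are the shocks leading from $y$ to $z$ and $\rho=\psi(\zeta_2)\cdots\psi(\zeta_p)$. Only $\zeta_1=z_p-m(y)$ depends on $y_p$.

By (C) and (E), $|\psi(\zeta_1)\rho-f(z)|\le C$ for almost all $(y,z)$ with $y$ near $x_0$. Since $d_0\ne0$, averaging over $y_p$ gives $f(z)\le C(1+\rho)$. Hence $\psi(\zeta_1)\rho\le C(1+\rho)$ for almost all $\zeta$. Fixing $\zeta_2,\dots,\zeta_p$ with $\rho>0$ shows that $\psi$ is essentially bounded, and then $f\le\|\psi\|_\infty^p$ almost everywhere.

## 4 Concluding remarks

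Under (A)–(F), with simple positive singular values, $h\to0$ and $nh^{p+2}\to\infty$, the joint normality of the LLE estimators follows from four short lemmas. The vectors $G_{ik}$ carry all the dependence on the Jacobian product. The bias is linear in them and the covariance is quadratic in them. As in the original theorem, the horizon $L$ and the evaluation points are fixed, and repeated or zero singular values are not treated.
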